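# Loss Functions for the Regrets of an Optimal Dynamic Treatment Regime

Claude

*Autonomous unpublished manuscript*

**Summary.** Murphy (2003) characterized the regret functions of a $K$-interval treatment problem by $K$ separate least squares inequalities. We ask whether one minimization can do the same work. For a sequentially randomized experiment with finitely many statuses and treatments, at least two of each per interval, we find all loss functions whose mean is always minimized by the true regrets. No smoothness is assumed. Up to inessential terms, each is a sum of penalized, inverse probability weighted estimates of mean responses. Some of them identify the regrets, but for $K\ge2$ all that do are discontinuous.

We then consider smooth parametric models that have separate parameters in each interval and vary with current status, and bound the variance of every regular procedure that uses $r$ successive minimizations. In a two-treatment example the best variance is $2^{K/r}$ up to a factor of order $K^2$, so order $K/\log K$ minimizations are necessary and sufficient for polynomial variance. Finally, if the second of two treatments is a continuous dose with an arbitrary continuous regret, no loss satisfying a mild integrability condition identifies the regrets.

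*Key words:* Adaptive strategies, elicitability, M-estimation, regret functions, inverse probability weighting

## 1) Introduction

A dynamic treatment regime chooses each of a subject's treatments in the light of what has been observed so far. The regret of a treatment is the mean response given up by choosing it, when all later choices are optimal. The regrets determine the optimal rules, and Murphy (2003) showed that they can be estimated without a model for how a subject's status evolves.

Her estimator rests on an unusual characterization. Let $S_j$ be the status and $A_j$ the treatment in interval $j=1,\dots,K$, and let $Y$ be the final response. Write $H_j=(S_1,A_1,\dots,A_{j-1},S_j)$ for the history and $p_j(a|H_j)$ for the randomization probabilities. One version of her Theorem 2 says that, for each $j$, the true regret $\mu_j$ minimizes

$$E\Big[Y+\sum_{l>j}\mu_l(H_l,A_l)+m_j(H_j,A_j)-\sum_a m_j(H_j,a)\,p_j(a|H_j)\Big]^2 \tag{1}$$

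over $m_j$. There are $K$ criteria, and each contains the true regrets of the later intervals. They cannot simply be added and minimized together, since the later regrets would then be adjusted to reduce the earlier sums of squares. One has to work backwards or search for a fixed point.

The goal of this paper is to determine whether a single criterion can replace these $K$, and at what cost. Suppose that two research teams each propose a complete set of regret functions. We would like to rank the proposals by their average loss on new subjects, knowing that the truth has the smallest mean loss. Such a loss would also permit joint fitting, penalization and cross-validation of all intervals at once.

Two families of methods form the background. The first models the regrets or equivalent contrasts. It includes g-estimation (Robins, 2004), whose relation to (1) is explained by Moodie, Richardson and Stephens (2007), and methods that minimize one loss per interval (Luedtke and van der Laan, 2016; Lewis and Syrgkanis, 2021). Henderson, Ansell and Alshibani (2010) and Pan and Schölkopf (2024) use a single least squares criterion, but need a model for the distribution of the statuses.

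The second family is value search, which maximizes an inverse probability weighted estimate of the mean response to a regime (Zhang et al., 2013; Zhao et al., 2015). Laha et al. (2024, 2025) ask which surrogate criteria of this type recover the optimal rules, and give necessary and sufficient conditions within a class of products of single-interval surrogates. In that work the weighted form is assumed. Here the target is the regrets, no form is assumed, and the weighting is a conclusion.

Our question also belongs to the theory of elicitation. Savage (1971) described the losses for a mean, and our first theorem reduces to a version of his when $K=1$. Fissler and Ziegel (2016) and Frongillo and Kash (2021) showed that a minimal risk can be elicited together with its minimizer, and our construction is in that spirit. Dimitriadis, Fissler and Ziegel (2022, 2024) used the symmetry of second derivatives, an idea of Osband (1985), to show that M-estimators can be less efficient than estimating equations for quantiles and expected shortfall. We use the same idea and find a gap that is exponential in $K$. To our knowledge, the losses for the regrets have not been characterized before.

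Section 2 states the problem and section 3 gives the characterization. Section 4 treats parametric models and the number of minimizations that they need. The last section considers continuous doses.

## 2) Regrets and Proper Losses

Put $T=(H_K,A_K)$ and $X=(T,Y)$. Until section 5, each $S_j$ and each $A_j$ takes values in a finite set with at least two elements. The $p_j$ are known and positive. The status probabilities $f_j(s|H_{j-1},A_{j-1})$, together denoted by $f$, are positive and unknown.

Let $\mathcal P$ be the class of all such distributions under which $Y$ takes finitely many values. These values may be any real numbers. A small class strengthens the necessity results and avoids questions of integrability.

Set $Q_K(h,a)=E[Y|H_K=h,A_K=a]$ and, working backwards,

$$V_j(h)=\max_aQ_j(h,a),\qquad Q_{j-1}(h,a)=E[V_j(H_j)|H_{j-1}=h,A_{j-1}=a].$$

The regrets are $\mu_j=V_j-Q_j$. For a history $h$ in interval $j$ we write $\mu_h$ and $Q_h$ for the vectors $\mu_j(h,\cdot)$ and $Q_j(h,\cdot)$. A *candidate* $m$ assigns to each history $h$ a nonnegative vector $m_h=m_j(h,\cdot)$ with minimum zero.

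Murphy's equation (12) is the decomposition

$$E[Y|T]=\mu_0+\sum_{j=1}^K\phi_j(H_j)-\sum_{j=1}^K\mu_j(H_j,A_j),\qquad E[\phi_j|H_{j-1},A_{j-1}]=0, \tag{2}$$

where $\mu_0$ is a constant. As she stresses, its parts vary independently. Choose any $f$, any $\mu_0$, any centered $\phi_j$ and any candidate $m$, and put $m$ in place of $\mu$ in (2). Backward induction gives $V_j=\mu_0+\sum_{l\le j}\phi_l-\sum_{l<j}m_l$, so the resulting distribution has regrets $m$. All of our necessity proofs use this freedom.

A *loss* is any real-valued function $L(m,X)$. It may depend on the $p_j$, and on the values of $m$ at histories that the subject did not have. We call it *proper* if

$$E_PL(\mu,X)\le E_PL(m,X)$$

for every candidate $m$ and every $P\in\mathcal P$, where $\mu$ denotes the regrets of $P$. It is *strictly proper* if equality forces $m=\mu$.

## 3) The Form of a Proper Loss

We first construct a family of losses. For each history $h$ choose a convex function $\Psi_h(q)$, where $q$ has one coordinate per treatment. We require that

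- $\Psi_h(q+c\mathbf 1)=\Psi_h(q)+\lambda_hc$ for all $q$ and all real $c$, for some constant $\lambda_h$;
- $\Psi_h$ is nondecreasing in each coordinate if $h$ precedes the last interval.

For each candidate $m$, choose a subgradient $w_h$ of $\Psi_h$ at $-m_h$ and a probability vector $\pi_h$ supported on the zeros of $m_h$. These choices may depend on all of $m$. The coordinates of $w_h$ sum to $\lambda_h$, and they are nonnegative before the last interval. The $\pi_h$ are the decision rules recommended by $m$, with ties broken in any way.

Put $R_j=\prod_{l>j}\pi_{H_l}(A_l)/p_l(A_l|H_l)$ and

$$L_\Psi(m,X)=-\sum_{j=1}^K\left\{\frac{w_{H_j}(A_j)}{p_j(A_j|H_j)}\,R_j\,Y+w_{H_j}\cdot m_{H_j}+\Psi_{H_j}(-m_{H_j})\right\}. \tag{3}$$

For $j<K$, the first term in braces is a multiple of a weighted estimate of the mean response to a regime. That regime randomizes in proportion to $w_{H_j}$ in interval $j$ and follows the candidate's rules afterwards. The other two terms form a penalty that does not involve $Y$.

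Let $D_h(a)=Q_j(h,a)-E[R_jY|H_j=h,A_j=a]$. This is the mean response lost by following $\pi$ rather than the optimal rules after $(h,a)$.

**Theorem 1:** *In the setting of section 2, a loss $L$ is proper if and only if*

$$L(m,X)=L_\Psi(m,X)+L_0(X)+N(m,T)$$

*for some loss of the form (3), some function $L_0$, and some $N$ that has mean zero for every $m$ and every $P\in\mathcal P$. In that case*

$$E L(m,X)-EL(\mu,X)=\sum_{j=1}^KE\Big[\Psi_{H_j}(-\mu_{H_j})-\Psi_{H_j}(-m_{H_j})-w_{H_j}\cdot(m_{H_j}-\mu_{H_j})+w_{H_j}\cdot D_{H_j}\Big]. \tag{4}$$

*The loss is strictly proper if and only if no $\Psi_h$ is affine on a line segment that is not parallel to $\mathbf 1$.*

The proof is in the appendix. The term $N$ covers the usual augmentation of weighted estimators. Since it does not involve $Y$, it cannot alter the weights.

Thus a single criterion exists. For example, suppose that the treatments are $\pm1$ with equal probabilities. Every candidate can be written $m_j(h,a)=|c_j(h)|-ac_j(h)$. Taking $\Psi_h(q)=\log\{(e^{q(1)}+e^{q(-1)})/2\}$ gives the strictly proper loss

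$$\sum_{j=1}^K\Big\{c_j\tanh c_j-\log\cosh c_j-Y(1+A_j\tanh c_j)\prod_{l>j}(1+A_l\operatorname{sign}c_l)\Big\}, \tag{5}$$

where $c_j=c_j(H_j)$ and $\operatorname{sign}0=0$. One might hope to smooth the sign function in (5). The next result shows that this cannot be done.

**Corollary 1:** *Suppose that $L$ is proper and that $E_PL(m,X)$ is continuous in $m$ for every $P\in\mathcal P$. Then every candidate with $m_K=\mu_K$ minimizes the mean loss. In particular, for $K\ge2$ no continuous loss is strictly proper.*

The product in (5) is also unavoidable. Given a proper loss, call $m_h$ *generic* if it has only one zero and $\Psi_h$ is differentiable at $-m_h$. Almost every $m_h$ is generic (Rockafellar, 1970, Theorem 25.5).

**Corollary 2:** *Let $L$ be proper and suppose that all $p_j(a|h)\le\bar p$. Let $m$ and $m'$ agree and be generic in intervals $2,\dots,K$. Let $P$ and $P'$ have the same $f$, and regrets $m$ and $m'$ respectively. Then any test of $P$ against $P'$ based on the differences $L(m,X_i)-L(m',X_i)$ for $n$ independent subjects has error probabilities summing to at least $1-n\bar p^{K-1}$.*

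The testing problem itself can be easy. In the two-treatment example let $c_1=1$ under $P$ and $c_1=-1$ under $P'$. Take $\mu_0=0$, $\phi_j=0$ and $\mathrm{Var}(Y|T)=\sigma^2$. Murphy's first criterion compares the candidates through the average of $A_1(Y+\sum_{l\ge2}m_l)$, whose summands have mean $c_1$ and variance $1+\sigma^2$. It therefore errs with probability at most $(1+\sigma^2)/n$, whatever $K$ may be. Every proper loss needs at least of order $2^K$ subjects.

## 4) Estimation

One might expect to avoid the weights by tailoring the loss to a parametric model, or by using a few minimizations in place of one. We consider both possibilities together.

Let $m_j(h,a;\beta_j)$ be a model with a separate parameter vector for each interval. Assume that it is continuously differentiable near the true value $\beta^0$, with gradient $\dot m_j(h,a)$ at $\beta^0$. A distribution *follows the model at* $\beta$ if (2) holds with $m_j(\cdot\,;\beta_j)$ in place of $\mu_j$. Only (2) is used below, so the optimal dose may lie between the assigned levels, as in Murphy's simulation. We assume:

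**Status Variation:** *For each $j\ge2$ and each $(h_{j-1},a_{j-1})$, the spaces* $\operatorname{span}\{\dot m_j((h_{j-1},a_{j-1},s),a):a\}$*, one for each status $s$, have only the zero vector in common.*

An *$r$-round procedure* divides the intervals into $r$ consecutive blocks. Each block $B$ has a loss $L_B(\beta,X)$ that does not involve the parameters of earlier blocks. Starting from the last block, we minimize the sample average of $L_B$ over $\beta_B$, with the later parameters set to their estimates.

We require only local validity. For each $\beta$ near $\beta^0$ and each $P\in\mathcal P$ that follows the model at $\beta$, the true $\beta_B$ must minimize $E_PL_B$ when the later parameters take their true values. A single loss is the case $r=1$, and (1) is a case of $r=K$.

Let $U_j=\partial L_B/\partial\beta_j$ for $j\in B$, and stack these into $U$. Call the procedure *regular* if each $L_B$ is twice continuously differentiable near $\beta^0$ and $J=E[\partial U/\partial\beta^\top]$ is nonsingular there. The proof below shows that $U$ is affine in $Y$. So if $EY^2<\infty$, a consistent solution has the usual asymptotic covariance $\Sigma=J^{-1}E[UU^\top](J^{-1})^\top$.

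Put $\Gamma_j=E[\dot m_j\dot m_j^\top]$. Let $\kappa_l\ge1$ be any number such that, for every history $h$ in interval $l$ and every function $u(A_l)$,

$$E[u\,\dot m_l|H_l=h]=0\quad\text{implies}\quad E[u^2|H_l=h]\ge\kappa_l\,\big(E[u|H_l=h]\big)^2. \tag{6}$$

**Theorem 2:** *Suppose that the true distribution follows the model at $\beta^0$, with $EY^2<\infty$ and $\mathrm{Var}(Y|T)\ge\sigma^2>0$.*

*(a) Assume status variation. For every regular $r$-round procedure, if interval $j$ lies in a block that ends at interval $k$, then*

$$\Sigma_{jj}\succeq\sigma^2\Big(\prod_{l=j+1}^k\kappa_l\Big)\Gamma_j^{-1}. \tag{7}$$

*(b) Let statuses and treatments take the values $\pm1$, with $p_j=1/2$, and use the model $m_j=|c_j|-ac_j$ with $c_j=\beta_{j0}+\beta_{j1}s_j$. Suppose that in truth $f_j=1/2$, $0<|c_j|\le1$, $\mu_0=0$, $\phi_j=0$ and $\mathrm{Var}(Y|T)=\sigma^2$. Put $b=\lceil K/r\rceil$. Then, with the infimum over regular $r$-round procedures,*

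$$\sigma^2\,2^{b-2}\le\inf\ (\text{largest diagonal entry of }\Sigma)\le(4K^2+\sigma^2)\,2^{b-1}.$$

See the appendix for the proof. In (b), for fixed $\sigma^2$, the variance can be made polynomial in $K$ exactly when $K/r=O(\log K)$. For $r=K$ the upper bound is attained by (1). So the number of Murphy's criteria can be cut by a logarithmic factor and no more.

Part (a) also applies to her quadratic link $\eta(s)\{a-d(s)\}^2$. Let the status be a scalar, let $\eta>0$ and $d$ each have a free intercept and slope in $s$, and assign the doses $-1,0,1$ with equal probabilities. The span at status $s$ is $\{(x,xs,y,ys):x,y\in\mathbb R\}$, so status variation holds.

If $Eu=1$ and $u$ satisfies the hypothesis of (6), then the $u(a)/3$ are the weights for quadratic interpolation at $d$. Hence

$$Eu^2=3\big(1-\tfrac32d^2+\tfrac32d^4\big)\ge15/8 .$$

With ten intervals and a single loss, the product in (7) for the first interval is $(15/8)^9\approx286$.

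**Further Comments:**

(1) The obstruction comes from the unknown distribution of the statuses. Suppose that each status has only one possible value, and put $Z_m=\sum_jm_j(H_j,A_j)$. Then $EZ_m$ can be computed from the $p_j$. The mean of $(Y+Z_m-EZ_m)^2$ is a constant plus $\mathrm{Var}(Z_m-Z_\mu)$, so this continuous loss is strictly proper. Pan and Schölkopf (2024) make a similar observation for deterministic environments.

(2) Theorem 2 needs separate parameters. If all intervals share their parameters, as in Murphy's simulation, the last criterion in (1) may by itself identify them.

## 5) Continuous Doses and Further Discussion

For a continuous dose the weight $\pi/p$ in (3) would be a point mass divided by a density. This suggests that no strictly proper loss exists, and two intervals are enough to show it.

Let $K=2$. Let $S_1$, $A_1$ and $S_2$ be as before, and let $A_2$ have a known positive density on $[0,1]$. Candidates for the second regret are now nonnegative continuous functions of dose with minimum zero. In $\mathcal P$, the response given $H_2=h$ and $A_2=a$ takes finitely many values $y_{hi}(a)$. These are continuous in $a$, and their probabilities do not depend on $a$.

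Call a measurable loss *dominated* if, for every $m$ and $c$, $|L(m,X)|$ is bounded on $\{|Y|\le c\}$ by an integrable function of $T$.

**Theorem 3:** *In this setting, if $L$ is dominated and proper, then every candidate with $m_2=\mu_2$ minimizes the mean loss. Hence no dominated loss is strictly proper.*

The proof is in the appendix. The two criteria (1) still determine both regrets here, so in this setting they cannot be merged at any cost in variance.

**Discussion:**

Regret modeling and value search are usually presented as rival approaches. Theorem 1 shows that the first turns into the second once it is required to minimize a single average. Murphy's method avoids products of inverse probabilities because it keeps her inequalities separate.

Our results concern sample averages whose only free arguments are the regrets. They do not cover criteria that also fit nuisance parameters, or quadratic forms in estimating equations. It would be useful to know how many auxiliary parameters are needed to remove the factor in (7) when the status space is large. Models that share some but not all of their parameters across intervals also remain to be studied.

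## 6) References

Dimitriadis, T., Fissler, T. and Ziegel, J. (2022) The efficiency gap. arXiv:2010.14146.

Dimitriadis, T., Fissler, T. and Ziegel, J. (2024) Characterizing M-estimators. *Biometrika*, **111**, 339–346.

Fissler, T. and Ziegel, J.F. (2016) Higher order elicitability and Osband's principle. *Annals of Statistics*, **44**, 1680–1707.

Frongillo, R. and Kash, I.A. (2021) Elicitation complexity of statistical properties. *Biometrika*, **108**, 857–879.

Henderson, R., Ansell, P. and Alshibani, D. (2010) Regret-regression for optimal dynamic treatment regimes. *Biometrics*, **66**, 1192–1201.

Laha, N., Chapagain, N., Cicherski, V. and Sonabend-W, A. (2025) On Fisher consistency of surrogate losses for optimal dynamic treatment regimes with multiple categorical treatments per stage. arXiv:2505.17285.

Laha, N., Sonabend-W, A., Mukherjee, R. and Cai, T. (2024) Finding the optimal dynamic treatment regimes using smooth Fisher consistent surrogate loss. *Annals of Statistics*, **52**, 679–707.

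Lewis, G. and Syrgkanis, V. (2021) Double/debiased machine learning for dynamic treatment effects via g-estimation. arXiv:2002.07285.

Luedtke, A.R. and van der Laan, M.J. (2016) Super-learning of an optimal dynamic treatment rule. *International Journal of Biostatistics*, **12**, 305–332.

Moodie, E.E.M., Richardson, T.S. and Stephens, D.A. (2007) Demystifying optimal dynamic treatment regimes. *Biometrics*, **63**, 447–455.

Murphy, S.A. (2003) Optimal dynamic treatment regimes (with discussion). *Journal of the Royal Statistical Society B*, **65**, 331–366.

Osband, K.H. (1985) *Providing Incentives for Better Cost Forecasting.* PhD thesis, University of California, Berkeley.

Pan, H.-R. and Schölkopf, B. (2024) Skill or luck? Return decomposition via advantage functions. arXiv:2402.12874.

Phelps, R.R. (1993) *Convex Functions, Monotone Operators and Differentiability*, 2nd edn. Berlin: Springer.

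Robins, J.M. (2004) Optimal structural nested models for optimal sequential decisions. In *Proceedings of the Second Seattle Symposium in Biostatistics*, 189–326. New York: Springer.

Rockafellar, R.T. (1970) *Convex Analysis.* Princeton: Princeton University Press.

Savage, L.J. (1971) Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, **66**, 783–801.

von Stengel, B. (1996) Efficient computation of behavior strategies. *Games and Economic Behavior*, **14**, 220–246.

Zhang, B., Tsiatis, A.A., Laber, E.B. and Davidian, M. (2013) Robust estimation of optimal dynamic treatment regimes for sequential treatment decisions. *Biometrika*, **100**, 681–694.

Zhao, Y.-Q., Zeng, D., Laber, E.B. and Kosorok, M.R. (2015) New statistical learning methods for estimating optimal dynamic treatment regimes. *Journal of the American Statistical Association*, **110**, 583–598.

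## 7) Appendix

We write $P_h=P(H_j=h)$, and $e_a$ for a unit coordinate vector. Sums over $h$ run over the histories of all intervals. The identity in the following lemma is a signed version of the sequence form constraint of game theory (von Stengel, 1996).

**Lemma 1:** *Suppose that a function $\omega(T)$ satisfies $E[\omega\,(\mu_0+\sum_j\phi_j)]=0$ for all $f$, all $\mu_0$ and all $\phi_j$ centered as in (2). Then $\omega_j=E[\omega|H_j,A_j]$ does not depend on $f$, and $E[\omega_j|H_j]=\omega_{j-1}$, where $\omega_0=0$.*

**Proof:** Clearly $\omega_K=\omega$ is free of $f$. Suppose that $\omega_j$ is free of $f$. Then so is $\bar\omega(h)=\sum_ap_j(a|h)\omega_j(h,a)$.

Let $\phi_j$ be supported on one value of $(H_{j-1},A_{j-1})$, and set $\mu_0$ and the other $\phi_l$ to zero. The hypothesis says that $\bar\omega$, as a function of the last status, is orthogonal to every centered function. So $\bar\omega$ does not depend on that status. It therefore equals its conditional mean $\omega_{j-1}$, which is thus free of $f$. At $j=1$ we obtain a constant, and taking $\mu_0=1$ shows that it is zero. ∎

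**Proof of Theorem 1:**

*Sufficiency and strictness.* We have $D_h=0$ in the last interval, and otherwise

$$D_h(a)=E[\pi_{H_{j+1}}\cdot(\mu_{H_{j+1}}+D_{H_{j+1}})\,|\,H_j=h,A_j=a].$$

So $D\ge0$, and $D=0$ if $\pi$ uses only optimal treatments. Given $H_j=h$, the first term in braces in (3) has mean $w_h\cdot(Q_h-D_h)=\lambda_hV_j(h)-w_h\cdot(\mu_h+D_h)$. This gives (4), and also

$$EL_\Psi(\mu,X)=-\sum_hP_h\Psi_h(Q_h). \tag{8}$$

The first three terms in brackets in (4) have a nonnegative sum by the subgradient inequality. The fourth is nonnegative because $w_h\ge0$ before the last interval. So the loss is proper.

If the first three terms sum to zero at $h$, then $\Psi_h$ is affine on the segment from $-m_h$ to $-\mu_h$. When $m_h\ne\mu_h$ this segment is not parallel to $\mathbf 1$, since both vectors have minimum zero. Hence the stated condition implies strictness.

Conversely, let $\Psi_h$ be affine on a segment not parallel to $\mathbf 1$. Choose two interior points $q,q'$ of the segment that have the same maximizing coordinates. Put $m_h=(\max q)\mathbf 1-q$ and $\mu_h=(\max q')\mathbf 1-q'$, and let $m$ and $\mu$ agree elsewhere. Then $m\neq\mu$, but every term of (4) vanishes.

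*Necessity.* Let $L$ be proper. By subtracting $L_0(X)=L(0,X)$ we may assume that $L(0,X)=0$.

*Step 1: the loss is affine in $Y$.* Fix $m$, a value $\tau$ of $T$, and real numbers with $y_1=\theta y_0+(1-\theta)y_2$, where $0<\theta<1$. Let

$$\nu=\delta_{(\tau,y_1)}-\theta\delta_{(\tau,y_0)}-(1-\theta)\delta_{(\tau,y_2)}.$$

Choose $P^0,P^1\in\mathcal P$ with the same $f$ and with regrets $0$ and $m$, both giving positive mass to these three points. For some $t_0>0$, the distribution $(1-u)P^0+uP^1+t\nu$ lies in $\mathcal P$ whenever $0\le u\le1$ and $|t|\le t_0$. By (2) its regrets are $um$.

Let $\alpha_0(u),\alpha_1(u),\alpha_2(u)$ be the integrals of $L(um,\cdot)$ against $P^0$, $P^1-P^0$ and $\nu$. For $u<u'$, write $\Delta$ for the increment from $u$ to $u'$. Propriety at $(u',t)$ and at $(u,t')$ gives

$$\Delta\alpha_0+u'\Delta\alpha_1+t\Delta\alpha_2\le0\le\Delta\alpha_0+u\Delta\alpha_1+t'\Delta\alpha_2$$

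for all $|t|,|t'|\le t_0$. Hence $2t_0|\Delta\alpha_2|\le-(u'-u)\Delta\alpha_1$. Summing over a grid of mesh $1/n$ yields

$$2t_0|\alpha_2(1)-\alpha_2(0)|\le\{\alpha_1(0)-\alpha_1(1)\}/n.$$

Let $n\to\infty$. Then $\alpha_2(1)=\alpha_2(0)=0$. We may therefore write $L(m,X)=-\omega(m,T)Y+G(m,T)$.

*Step 2: a subgradient inequality.* If $P$ has regrets $m$, then $E_PL(m,X)\le E_PL(0,X)=0$. This remains true when $\mu_0$ and the $\phi_j$ are multiplied by any real number. So $\omega(m,\cdot)$ satisfies the hypothesis of Lemma 1.

Put $W_h(m)=\big(p_j(a|h)\,\omega_j(m;h,a)\big)_a$, which is free of $f$. By (2), $EL(m,X)=\sum_hP_hW_h(m)\cdot\mu_h+EG(m,T)$. Define

$$g(m)=-\sum_hP_hW_h(m)\cdot m_h-EG(m,T),$$

which depends on $P$ only through $f$. Then $EL(\mu,X)=-g(\mu)$, and for all $m$, $\mu$ and $f$,

$$EL(m,X)-EL(\mu,X)=g(\mu)-g(m)-\sum_hP_hW_h(m)\cdot(m_h-\mu_h)\ge0. \tag{9}$$

*Step 3: $g$ separates over histories.* Fix $m$ and $h$. Let $m^u$ be $m$ with $m_h$ replaced by $um_h$, and put $\gamma(u)=-W_h(m^u)\cdot m_h$. For $u<u'$, (9) gives

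$$P_h\gamma(u)(u'-u)\le g(m^{u'})-g(m^u)\le P_h\gamma(u')(u'-u).$$

So $\gamma$ is nondecreasing. Write $m^{[h]}$ for $m$ with $m_h$ set to zero. Taking Riemann sums gives $g(m)-g(m^{[h]})=P_h\psi_h(m)$, where $\psi_h(m)=\int_0^1\gamma$ is free of $f$.

For $h'\ne h$, computing the mixed difference of $g$ in both orders gives

$$P_h\{\psi_h(m)-\psi_h(m^{[h']})\}=P_{h'}\{\psi_{h'}(m)-\psi_{h'}(m^{[h]})\}\quad\text{for all }f.$$

The ratio $P_h/P_{h'}$ is not constant in $f$. Indeed, if $h$ is at least as long as $h'$, we can send the probability of the last status in $h$ to zero while keeping $P_{h'}$ bounded away from zero. Both sides must therefore vanish.

Setting the other vectors to zero one at a time shows that $\psi_h$ depends only on $m_h$. Since $g(0)=0$, we obtain $g(m)=\sum_hP_h\psi_h(m_h)$.

Now define

$$F_{h,t}(q)=t\max q+\psi_h\big((\max q)\mathbf 1-q\big),\qquad t_h(m)=W_h(m)\cdot\mathbf 1 .$$

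Apply (9) to all $\mu$ that differ from $m$ only at $h$. The result is that

$$W_h(m)\text{ is a subgradient of }F_{h,t_h(m)}\text{ at }-m_h, \tag{10}$$

and hence also at every $-m_h+c\mathbf 1$. By Lemma 1, $t_h(m)=0$ in the first interval. For $h'=(h,a,s)$ it gives $t_{h'}(m)=W_h(m)(a)/p_j(a|h)$.

*Step 4: convexity.* We show by forward induction that there are real numbers $t_h^*$ such that $t_h(m)\ge t_h^*$ for all $m$, and $F_h=F_{h,t_h^*}$ is convex. In the first interval take $t_h^*=0$. By (10), $F_h$ has a subgradient at every point, so it is convex.

Suppose that the claim holds at $h$. We have $F_{h,t}=F_h+(t-t_h^*)\max$. The subdifferential of a sum of finite convex functions is the sum of their subdifferentials (Rockafellar, 1970, Theorem 23.8). So (10) gives

$$W_h(m)=v_h+\{t_h(m)-t_h^*\}\pi_h, \tag{11}$$

where $v_h\in\partial F_h(-m_h)$ and $\pi_h$ is a probability vector on the zeros of $m_h$.

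If $h$ lies in interval $j<K$, let $z_h(a)$ be the infimum of $v(a)$ over all subgradients $v$ of $F_h$ at all points. For $h'=(h,a,s)$ put $t_{h'}^*=z_h(a)/p_j(a|h)$. Then $t_{h'}(m)\ge t_{h'}^*$ by (11).

Fix a real $t>t_{h'}^*$. Choose $q$ and $v\in\partial F_h(q)$ with $v(a)<t\,p_j(a|h)$. Put $q'=q-ce_a$, with $c>0$ so large that $a$ does not maximize $q'$. By monotonicity of the subdifferential, every $v'\in\partial F_h(q')$ has $v'(a)\le v(a)$.

Hence, by (11), $t_{h'}(m)<t$ for every $m$ with $m_h=(\max q')\mathbf 1-q'$. This condition leaves $m_{h'}$ free. So by (10), the function

$$F_{h',t}=F_{h',t_{h'}(m)}+\{t-t_{h'}(m)\}\max$$

has a subgradient at every point, and is convex.

If $t_{h'}^*$ were $-\infty$, then $-\max=\lim_{t\to-\infty}F_{h',t}/|t|$ would be convex. This is false when there are two or more treatments. So $t_{h'}^*$ is finite, and $F_{h'}$ is convex as a limit of convex functions. The induction is complete.

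*Step 5: the representation.* Put $z_h=0$ in the last interval. Define $\Psi_h(q)=F_h(q)-z_h\cdot q$ and $w_h=v_h-z_h$. These meet the requirements of section 3, with $\lambda_h=t_h^*-z_h\cdot\mathbf 1$.

Let $\chi_j=\omega_j-z_{H_j}(A_j)/p_j(A_j|H_j)$ and $\chi_0=0$. Then $t_{H_j}(m)-t_{H_j}^*=\chi_{j-1}$, and (11) becomes

$$p_j(A_j|H_j)\,\chi_j=w_{H_j}(A_j)+\chi_{j-1}\pi_{H_j}(A_j). \tag{12}$$

Solving this recursion shows that $\omega=\chi_K$ is the coefficient of $-Y$ in (3). So $N=L-L_\Psi$ does not involve $Y$.

The mean of $N(m,T)$ depends only on $f$, so we may evaluate it at a distribution whose regrets $\mu$ equal $m$. For such a distribution,

$$\Psi_h(Q_h)=t_h^*V_j(h)+\psi_h(\mu_h)-z_h\cdot Q_h.$$

For $j<K$ we have $E[z_{H_j}\cdot Q_{H_j}]=E[t^*_{H_{j+1}}V_{j+1}]$. Since $t_{H_1}^*=0$ and $z_{H_K}=0$, the sum in (8) telescopes. It gives $EL_\Psi(\mu,X)=-\sum_hP_h\psi_h(\mu_h)=EL(\mu,X)$. Hence $EN=0$. ∎

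**Proof of Corollary 1:** Take any representation from Theorem 1, and define $\chi_j$ by (12) with $\chi_0=0$. Compare two distributions that differ only in having $Y=0$ or $Y=1$ at one value of $T$. This shows that $\chi_K$ is continuous in $m$. Summing (12) over treatments shows in turn that every $\chi_j$ is continuous.

Suppose that $\lambda_h>0$ for some $h$ in an interval $j<K$. Fix a generic $m_h$ and a treatment $a$ with $w_h(a)>0$. Whatever the rest of $m$ may be, $\chi_j(h,a)\ge w_h(a)/p_j(a|h)=:c>0$.

Let $h'=(h,a,s)$, and let $a_1\ne a_2$ be treatments in interval $j+1$. For $i=1,2$ take $m_{h'}=\epsilon(\mathbf 1-e_{a_i})$, so that $\pi_{h'}=e_{a_i}$. Let $x_i$ be the resulting vector $w_{h'}+\chi_j(h,a)\pi_{h'}$. Monotonicity of $\partial\Psi_{h'}$ gives

$$(x_1-x_2)\cdot(e_{a_1}-e_{a_2})\ge2c$$

for every $\epsilon>0$. But by (12) and the continuity of $\chi_{j+1}$, $x_1-x_2\to0$ as $\epsilon\to0$. This is a contradiction.

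So before the last interval $\lambda_h=0$, which forces $w_h=0$ and $\Psi_h$ constant. Only the term $j=K$ of (4) remains, and it vanishes when $m_K=\mu_K$. ∎

**Proof of Corollary 2:** In intervals $2,\dots,K$ the vectors $w_h$ and $\pi_h$ are uniquely determined, so they are the same for $m$ and $m'$. By Theorem 1, $Y$ enters $L(m,X)-L(m',X)$ only through a multiple of $R_1Y$. Also $P(R_1\ne0)\le\bar p^{K-1}$.

The distribution of $T$ is the same under $P$ and $P'$, so we may couple the two samples to have the same values $T_i$. The two lists of loss differences then coincide with probability at least $1-n\bar p^{K-1}$. ∎

**Proof of Theorem 2:**

(a) For $\beta$ near $\beta^0$, we have $E_PU(\beta,X)=0$ for every $P\in\mathcal P$ that follows the model at $\beta$. Adding to $P$ a small multiple of the measure $\nu$ from Step 1 shows that $U$ is affine in $Y$. Write

$$U_i=\omega^{(i)}(\beta,T)\Big\{Y+\sum_lm_l(H_l,A_l;\beta_l)\Big\}+N_i(\beta,T).$$

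Varying $\mu_0$ and the $\phi_l$ shows that $EN_i=0$ for all $f$, and that Lemma 1 applies to each coordinate of $\omega^{(i)}$. So under any distribution that follows the model at $\beta^0$,

$$EU_i(\beta,X)=E\Big[\omega^{(i)}(\beta,T)\sum_l\{m_l(\beta_l)-m_l(\beta_l^0)\}\Big].$$

Differentiating at $\beta^0$ gives, for every $f$,

$$J_{il}=E[\omega^{(i)}\dot m_l^\top]=E[\zeta_{il}(H_l)],\qquad \zeta_{il}(h)=\sum_ap_l(a|h)\,\omega^{(i)}_l(h,a)\,\dot m_l(h,a)^\top .$$

The function $\zeta_{il}$ is free of $f$. So $J_{il}$ depends only on $f_1,\dots,f_l$.

Let $l\ge2$. We claim that $\zeta_{il}=0$ in each of two cases.

- If $i<l$ and both lie in the same block, then $J_{il}=J_{li}^\top$ by symmetry of second derivatives. The right side depends only on $f_1,\dots,f_i$.
- If $i$ lies in a later block than $l$, then $U_i$ does not involve $\beta_l$, so $J_{il}=0$.

In both cases $J_{il}$ does not change with $f_l$. Hence $\zeta_{il}(h_{l-1},a_{l-1},s)$ is the same for every $s$. Each of its rows then lies in all of the spans in the status variation assumption, and is zero. This proves the claim.

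It follows that $J$ is block upper triangular, and that within each block $J_{il}=0$ for $i\ne l$. Therefore, for any vector $v$, the variable $v^\top(J^{-1}U)_j$ is a linear combination of the coordinates of $U_j$ and of the $U_i$ with $i>k$. Let $\Omega(T)$ be its coefficient of $Y$, and put $\Omega_l=E[\Omega|H_l,A_l]$.

By Lemma 1, $E[\Omega_l|H_l]=\Omega_{l-1}$. By the claim, $E[\Omega_l\dot m_l|H_l]=0$ for $j<l\le k$. So (6) gives $E\Omega_l^2\ge\kappa_lE\Omega_{l-1}^2$ for these $l$.

Next, $J^{-1}J=I$ gives $E[\Omega_j\dot m_j]=v$. As $v$ is arbitrary, $\Gamma_j$ is nonsingular, and the Cauchy–Schwarz inequality gives $E\Omega_j^2\ge v^\top\Gamma_j^{-1}v$. Finally,

$$v^\top\Sigma_{jj}v\ge E[\Omega^2\,\mathrm{Var}(Y|T)]\ge\sigma^2E\Omega_k^2\ge\sigma^2\Big(\prod_{l=j+1}^k\kappa_l\Big)v^\top\Gamma_j^{-1}v .$$

(b) Here $\dot m_j=(\operatorname{sign}c_j-a)(1,s_j)^\top$. So status variation holds and $\Gamma_j=2I$. The hypothesis of (6) forces $u$ to vanish at the suboptimal treatment, so we may take $\kappa_l=2$. Some block has at least $b$ intervals, and (7) applied to its first interval gives the lower bound.

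For the upper bound use blocks of length at most $b$. For a block $B$ ending at $k$, put $Y_B=Y+\sum_{l>k}m_l$. Let $L_B$ be (5) with $Y_B$ in place of $Y$, and with the sum and products restricted to $B$.

When the later parameters take their true values, (2) shows that the $k$-interval problem with response $Y_B$ has regrets $\mu_1,\dots,\mu_k$. So the procedure is valid by Theorem 1, with $\Psi_h=0$ before the block. It is smooth near $\beta^0$ because no $c_l$ vanishes there.

Use $c_j(1)$ and $c_j(-1)$ as parameters, and put $\rho_j=\prod_{l=j+1}^k(1+A_l\operatorname{sign}c_l)$. The estimating function for $c_j(s)$ is

$$I\{S_j=s\}\operatorname{sech}^2\!\big(c_j(s)\big)\,\{c_j(s)-A_j\rho_jY_B\}.$$

It is locally constant in the other parameters of the block. Its derivative in a later parameter has mean zero, since $A_j$ has mean zero and is independent of the other factors. So $J$ is diagonal and nonsingular, and the influence function is $2I\{S_j=s\}\{A_j\rho_jY_B-c_j(s)\}$.

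We have $E[Y_B^2|T]\le4K^2+\sigma^2$ and $E[\rho_j^2|S_j]=2^{k-j}\le2^{b-1}$. The variance of the influence function is therefore at most $2^b(4K^2+\sigma^2)$. The influence functions for $s=1$ and $s=-1$ are uncorrelated, and $\beta_{j0},\beta_{j1}=\{c_j(1)\pm c_j(-1)\}/2$. This gives the upper bound. When $r=K$ we have $\rho_j=1$, and the estimating equations are equivalent to those from (1). ∎

**Proof of Theorem 3:** Subtract $L(0,X)$ as before. For a second-interval history $h'$ and a function $y\in C[0,1]$, put

$$\ell_{h'}(m,y)=\int L(m,(h',a,y(a)))\,p_2(a|h')\,da.$$

Step 1 applies with the distribution of $(h',A_2,y(A_2))$ in place of the point mass at $(\tau,y)$. It shows that $\ell_{h'}(m,y)=\ell_{h'}(m,0)-W_{h'}(m)\cdot y$ for a linear functional $W_{h'}(m)$.

By domination this functional is bounded, so it is a signed measure. It has no atoms. To see this, let $y_n$ be tent functions of height one whose supports shrink to a point $d$. Then $W_{h'}(m)\cdot y_n$ tends to the mass at $d$. But the integrands of $\ell_{h'}(m,y_n)$ and $\ell_{h'}(m,0)$ differ only on the support of $y_n$, so domination shows that the limit is zero.

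Lemma 1 involves $W_{h'}(m)$ only through its total mass $t_{h'}(m)$. Steps 2 and 3 use only this lemma, the decomposition (2), and the fact that each $m_h$ can be scaled toward zero. They therefore hold unchanged, with dot products in the second interval read as integrals. In particular (9) and (10) hold, where $F_{h',t}$ is now a function on $C[0,1]$.

Let $h$ be a first-interval history, and suppose that the convex function $F_{h,0}$ is not affine. Then it has two points of differentiability at which its partial derivatives in some coordinate $a$ differ. Put $h'=(h,a,s)$. The two corresponding choices of $m_h$ give values $t<t'$ of $t_{h'}(m)$, whatever $m_{h'}$ may be. By (10), both $F_{h',t}$ and $F_{h',t'}$ have an atomless subgradient at every point.

Thus $F_{h',t'}$ is finite, convex and lower semicontinuous on a Banach space, and so is continuous (Phelps, 1993, Proposition 3.3). By Mazur's theorem, a continuous convex function on a separable Banach space is Gateaux differentiable on a dense set (Phelps, 1993, Theorem 1.20). At such a point $q$ the subgradient of $F_{h',t'}$ is unique, and hence atomless.

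Now let $W$ be an atomless subgradient of $F_{h',t}$ at $q$, and let $d$ maximize $q$. Then $W+(t'-t)\delta_d$ is a subgradient of $F_{h',t'}$ at $q$, and it has an atom. This is a contradiction.

So $F_{h,0}$ is affine, with slope $W_h(0)=0$. Hence $W_h$ and $\psi_h$ vanish for every first-interval history, and the difference in (9) is zero whenever $m_2=\mu_2$. ∎
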